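\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\var}{\operatorname{var}}

\title{Removing the Bias of the Weierstrass Sampler\\ via a Random Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Weierstrass refinement sampler combines subset posteriors through a kernel whose bandwidth trades bias against mixing. In this article, we ask what happens when the bandwidth is sampled along with the parameter. Under the scale invariant prior, the resulting Gibbs sampler has no tuning parameter and no stationary distribution. We show that its $n$th draw nevertheless converges in total variation to the exact full data posterior. Its empirical distribution converges in law to a Pitman--Yor process centered at that posterior, so the average over a very long run is worth two independent draws. With a truncated prior, the sampler reaches error $\epsilon$ in $O(\log^3(1/\epsilon))$ rounds for smooth strongly log-concave posteriors. By contrast, every fixed kernel with bias $\epsilon$ has relaxation time at least of order $1/\epsilon$, even in a Gaussian example. We also show that the relaxation time of the truncated sampler has the best order attainable by any prior on the bandwidth.
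\end{abstract}
{\it Keywords}: Arcsine law; Improper posterior; Null recurrence; Parallel MCMC; Pitman--Yor process; Split Gibbs sampler; Weierstrass transform.

\section{Introduction}
When data are spread over several machines, the posterior density is a product of factors, and each machine can work with only one of them. \cite{WD} proposed to smooth every factor by a Weierstrass transform. The product of the smoothed factors admits a Gibbs sampler, their refinement sampler, in which each machine makes one local draw and a central processor averages the results. The construction has since been developed as the split Gibbs sampler \citep{VDC} and as global consensus Monte Carlo \citep{RJLW}. Its weakness is the bandwidth: a large value changes the target, and a small value stops the chain from moving.

Work on this difficulty has taken three directions. The first balances the two errors at a fixed bandwidth. \cite{VPD} obtain explicit mixing times in this way, which grow polynomially in the inverse accuracy $1/\epsilon$. The second lowers the bandwidth during the run, as \cite{WD} recommend. \cite{RJLW} do so by sequential Monte Carlo, and extrapolate their estimates to bandwidth zero. The third uses more information about the factors. Monte Carlo fusion \citep{DPR} is exact but needs derivatives of the log densities, and a Gaussian factor can be adjusted in advance to offset the smoothing \citep{WWD}. High accuracy methods built on the proximal sampler \citep{LST,CCSW,CCDR,LC} use values or gradients of log densities, or local draws from the full posterior.

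The bandwidth can also be treated as an unknown and updated by a Gibbs step. This requires nothing new from the machines, and the obvious prior to use is the scale invariant one. However, that prior gives the standard example of an improper posterior, on which Gibbs sampling is known to fail \citep{HC,Ros}. What does the sampler then produce?

We show that it produces the exact full data posterior in the limit, although its time averages are inconsistent, and we identify the limit law of those averages. For Gibbs samplers of this kind it was known that the chain is not positive recurrent and that ordinary averages cannot be trusted \citep{HC,AR}. To our knowledge, neither limit has been identified before. We then truncate the prior and reduce the dependence on $1/\epsilon$ from polynomial to polylogarithmic, using only the local draws of the original sampler.

Section 2 motivates the random bandwidth. Section 3 fixes notation and shows that changing the kernel cannot remove the trade-off. Section 4 treats the scale invariant prior. Section 5 treats its truncation and gives a matching lower bound. Section 6 contains concluding remarks, and all proofs are in the appendix.

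\section{Motivation}
Let $f_1,\ldots,f_m$, $m\geq2$, be subset posterior densities on $\R^p$, and write the full data posterior as
\[
 f=F/C,\qquad F=\prod_{i=1}^m f_i,\qquad C=\int F>0 .
\]
Let $\phi_h$ be the $N(0,h^2I_p)$ density and $W_hf_i=\phi_h*f_i$ the Weierstrass transform. The approximation of \cite{WD} is
\[
 \tilde f_h=F_h/C_h,\qquad F_h=\prod_{i=1}^m W_hf_i,\qquad C_h=\int F_h .
\]
Their refinement sampler alternates between $\theta$ and $t=(t_1,\ldots,t_m)$ under the joint density proportional to
\begin{equation}\label{eq:joint}
 \Phi_h(t-\theta)\,\ff(t),\qquad \Phi_h(t-\theta)=\prod_{i=1}^m\phi_h(t_i-\theta),\qquad \ff(t)=\prod_{i=1}^m f_i(t_i).
\end{equation}
Three features of \eqref{eq:joint} suggest sampling $h$.
\begin{enumerate}
\item {\em The bandwidth is a variance component}. Formula \eqref{eq:joint} is the posterior of a random effects model with $t_i\sim N(\theta,h^2I_p)$, likelihoods $f_i$ and a flat prior on $\theta$. The target $f$ corresponds to complete pooling, $h=0$.
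\item {\em Updating it needs no data}. Given $t$, the conditional law of $(\theta,h)$ does not involve the $f_i$. The central processor can draw from it without further communication.
\item {\em The improper mass lies at the right place}. Under the prior $dh/h$, the posterior has infinite mass near $h=0$, because $C_h\to C>0$. In data analysis this forces complete pooling and is a reason to avoid the prior \citep{Gel}. Here complete pooling is the goal.
\end{enumerate}
The last observation concerns an infinite invariant measure. By itself it does not determine the law of the chain at a given time, or the behavior of its averages.

\section{Preliminaries}
We write $\|\cdot\|$ for total variation distance, that is, the largest difference in the probability of a set, and $\mu(g)$ for the integral of $g$ against a measure or density $\mu$. The following condition is assumed throughout.

\medskip\noindent
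{\bf (C1)} There are $M<\infty$ and $\gamma\in(0,1]$ such that $f_i\leq M$ and $\int|f_i(\theta+y)-f_i(\theta)|d\theta\leq M|y|^\gamma$ for all $i$ and $y$.

\medskip\noindent
Every bounded density of bounded variation satisfies (C1). Multiple modes, heavy tails, discontinuities and constraints are all allowed.

Put $\bar t=m^{-1}\sum_i t_i$, $S(t)=\sum_i|t_i-\bar t|^2$ and $D=(m-1)p$. Given a prior measure $\rho$ on $(0,\infty)$, one {\em round} of the sampler consists of the updates
\begin{align}
 t_i\mid\theta,h\ &\sim\ \phi_h(t_i-\theta)f_i(t_i)\,dt_i,\qquad i=1,\ldots,m\ \text{ in parallel},\label{eq:t}\\
 h\mid t\ &\sim\ h^{-D}e^{-S(t)/(2h^2)}\rho(dh),\label{eq:h}\\
 \theta\mid h,t\ &\sim\ N(\bar t,\,m^{-1}h^2I_p),\label{eq:theta}
\end{align}
where normalizing constants are omitted. This is a Gibbs sampler with the two blocks $t$ and $(\theta,h)$. A point mass $\rho$ gives the original refinement sampler. The chain $(\theta_n,h_n)$ has a transition operator $P$ that is reversible and nonnegative definite with respect to
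\[
 \Pi(d\theta,dh)=F_h(\theta)\,d\theta\,\rho(dh).
\]
When $\Pi$ is finite, let $\pi$ be its normalization. The {\em relaxation time} $T$ is the inverse of the spectral gap of $P$, so each round multiplies the $L^2$ distance to $\pi$ by at most $1-1/T$. Equivalently, $T$ is the smallest constant such that
\begin{equation}\label{eq:gap}
 \var_\pi(g)\leq T\,E\{g(\theta,h)-G(t)\}^2
\end{equation}
at stationarity, for all square integrable $g$ and $G$. Indeed, the minimum of the expectation over $G$ is $\langle g,(I-P)g\rangle_\pi$.

\cite{WD} also allow non-Gaussian kernels, with joint density proportional to $\prod_iK_i(\theta-t_i)f_i(t_i)$ and approximation $\tilde f\propto\prod_iK_i*f_i$. This freedom does not remove the trade-off.

\begin{proposition}\label{prop:kernel}
Let $p=1$ and $f_i=N(0,m)$, so that $f=N(0,1)$. For any probability densities $K_1,\ldots,K_m$, the refinement sampler has relaxation time
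\[
 T\geq\frac{1}{20\,\|\tilde f-f\|}.
\]
\end{proposition}

\section{Studentized refinement sampling}
Take $\rho(dh)=dh/h$. Then \eqref{eq:h} says that $S(t)/h^2\sim\chi^2_D$, so $\theta$ given $t$ has a Student distribution. We call the result the {\em Studentized refinement sampler}. It is listed as Algorithm \ref{alg:student}.

\begin{algorithm}[htb]
\caption{Studentized refinement sampling}\label{alg:student}
\begin{algorithmic}[1]
\STATE Choose any $\theta_0\in\R^p$ and $h_0>0$.
\FOR{$n=1$ \TO $N$}
\STATE On each subset $i$, sample $t_i$ with density proportional to $\phi_{h_{n-1}}(t_i-\theta_{n-1})f_i(t_i)$.
\STATE Sample $X\sim\chi^2_D$ and set $h_n^2=S(t)/X$.
\STATE Sample $\theta_n\sim N(\bar t,m^{-1}h_n^2I_p)$.
\ENDFOR
\RETURN $\theta_N$
\end{algorithmic}
\end{algorithm}

Let $\sigma^2=\var(\frac12\log\chi^2_D)=\frac14\psi'(D/2)$, where $\psi'$ is the trigamma function.

\begin{theorem}\label{thm:exact}
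The chain $(\theta_n,h_n)$ of Algorithm \ref{alg:student} is Harris recurrent and has no stationary probability distribution. From any initial distribution, the law of
\[
 \Big(\theta_n,\ \frac{\log(1/h_n)}{\sigma\sqrt{2n}}\Big)
\]
converges in total variation to that of $(\Theta,|Z|)$, where $\Theta\sim f$ and $Z\sim N(0,1)$ are independent. In particular, the law of $\theta_n$ converges in total variation to the full data posterior $f$.
\end{theorem}

\cite{WD} use refinement by running many independent chains and keeping their end points. Theorem \ref{thm:exact} shows that Algorithm \ref{alg:student}, used in this way, is asymptotically exact. Averaging along a single chain gives a different answer.

Let $\Xi$ be the $\frac12$-stable completely random measure with base $f$, defined by $Ee^{-\Xi(v)}=e^{-f(\sqrt v)}$ for bounded measurable $v\geq0$. Its normalization $\mu=\Xi/\Xi(1)$ is the Pitman--Yor process with discount $\frac12$, concentration $0$ and base distribution $f$ \citep{PY}.

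\begin{theorem}\label{thm:py}
From any initial distribution, the empirical measure $\mu_n=n^{-1}\sum_{k=0}^{n-1}\delta_{\theta_k}$ of Algorithm \ref{alg:student} converges in law to $\mu$, for the topology of weak convergence. For every bounded measurable $g$, $\mu_n(g)$ converges in law to $\mu(g)$, and
\[
 E\mu_n(g)\to f(g),\qquad \var\mu_n(g)\to\tfrac12\var_f(g).
\]
\end{theorem}

Thus the effective sample size of the whole run tends to two, whatever the model, the dimension or the number of subsets. The fraction of time spent in a set of posterior probability $\frac12$ has the arcsine law in the limit. Both theorems can also be read as statements about the blocked Gibbs sampler for the random effects model of Section 2 under the prior $d\theta\,dh/h$.

An informal explanation is as follows. When $h$ is small, the $f_i$ look flat, $\log h$ performs a symmetric random walk, and $\theta$ barely moves. The state space then resembles a bundle of half-lines, indexed by $\theta$ and joined in the region of large $h$. Each long excursion follows one half-line, and reversibility forces that half-line to be chosen according to $f$. This is the picture of Walsh's Brownian motion, whose occupation law was found by \cite{BPY}, extending \cite{Lam}. The proofs do not pass through this process. They compare the resolvent of the chain with an explicit function.

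\section{Ladder refinement sampling}
Algorithm \ref{alg:student} spends most of its time at bandwidths far smaller than a given accuracy requires. We therefore cut the prior off at a target bandwidth $\eta$. Fix an upper bandwidth $b_0>\eta$, and put
\[
 \delta=(2mp)^{-1/2},\qquad J=\big\lceil\sqrt{8mp}\,\log(b_0/\eta)\big\rceil,\qquad b_j^2=(1-\delta)^jb_0^2,
\]
so that $b_J\leq\eta$. Let $\rho$ give mass $\rho_j$ to $b_j$, where $\rho_0=\rho_J=1$ and $\rho_j=1/J$ for $0<j<J$. This is a discretized form of $dh/h$ with extra mass at both ends. At stationarity, the draws with $h=b_J$ have law $\tilde f_{b_J}$, and only these are kept.

The method is a form of simulated tempering \citep{MP}. \cite{WD} mention tempering over bandwidths as future work, and \cite{BCS} similarly make the tolerance random in approximate Bayesian computation. Our contribution here is the complexity bound. It needs a one-sided condition, analogous to the persistence condition of \cite{WSH}.

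\medskip\noindent
{\bf (C2)} There is $A\geq1$ such that $F_h\leq AF_{h'}$ whenever $0<h\leq h'\leq b_0$.

\medskip\noindent
For example, suppose that $-\log f_i$ is the sum of a $C^2$ function with Hessian at most $\beta_iI$, $\beta_i\ge0$, and an $L_i$-Lipschitz function. Jensen's inequality gives $W_hf_i\geq f_i\exp(-p\beta_ih^2/2-\sqrt p\,L_ih)$. Since $W_{h'}=W_hW_{\sqrt{h'^2-h^2}}$, condition (C2) holds with
\begin{equation}\label{eq:A}
 A=\exp\Big\{\sum_{i=1}^m\big(p\beta_ib_0^2/2+\sqrt p\,L_ib_0\big)\Big\}.
\end{equation}

\begin{theorem}\label{thm:ladder}
Assume (C2), and let $T_0$ be the relaxation time of the refinement sampler with fixed bandwidth $b_0$. Then the ladder sampler satisfies
\[
 T\leq 6AT_0+36A^2J^2,\qquad \pi(h=b_J)\geq\frac{C}{3A^2C_{b_0}} .
\]
\end{theorem}

Moving from the coarse bandwidth $b_0$ to an arbitrarily fine one thus costs a constant factor and an additive term of order $mp\log^2(b_0/\eta)$. No convexity or differentiability is required. For smooth log-concave posteriors all the quantities can be bounded explicitly, and Algorithm \ref{alg:ladder} has the guarantee stated below.

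\begin{algorithm}[htb]
\caption{Ladder refinement sampling}\label{alg:ladder}
\begin{algorithmic}[1]
\REPEAT
\STATE Sample $\theta$ from a rough approximation $\hat f$, and set $h=b_0$.
\STATE Perform $N_1$ rounds of \eqref{eq:t} and \eqref{eq:theta} with $h$ fixed.
\STATE Perform $N_2$ rounds of \eqref{eq:t}--\eqref{eq:theta} with the ladder prior.
\UNTIL{$h=b_J$}
\RETURN $\theta$
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:lc}
(Log-concave case) Let $f_i\propto e^{-V_i}$, where $V_i$ is $C^2$ and $0\preceq\alpha_iI\preceq\nabla^2V_i\preceq\beta_iI$. Suppose $\alpha=\sum_i\alpha_i>0$, and put $\beta=\sum_i\beta_i$ and $\kappa=\beta/\alpha$. Let $\theta^*$ be the mode of $f$ and $\zeta^2=\sum_i|\nabla V_i(\theta^*)|^2$. For $0<\epsilon\leq\frac12$, take $b_0^{-2}=4(p\beta+\zeta^2)$ and $\eta^2=\epsilon b_0^2/4$. Then
\[
 T=O\big\{m(p\kappa+\zeta^2/\alpha)+mp\log^2(1/\epsilon)\big\},\qquad \pi(h=b_J)\geq1/11 .
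\]
With $\hat f=N(\theta^*,\beta^{-1}I)$ and suitable $N_1,N_2$, the output of Algorithm \ref{alg:ladder} is within $\epsilon$ of $f$ in total variation, and the expected number of rounds is
\[
 O\big\{m(p\kappa+\zeta^2/\alpha)\log(p\kappa/\epsilon)+mp\log^3(1/\epsilon)\big\}.
\]
The implied constants are universal.
\end{corollary}

In the example of Proposition \ref{prop:kernel}, the relaxation time at bias $\epsilon$ falls from at least $1/(20\epsilon)$ to $O(m\log^2(1/\epsilon))$.

\subsection{Choice of the prior}
One may hope to do better with a different spacing, different weights or a continuous prior. The next result rules this out for every collection of subset posteriors satisfying (C1).

\begin{theorem}\label{thm:lower}
Fix $f_1,\ldots,f_m$. As $\eta\to0$, uniformly over all priors $\rho$ for which $\Pi$ is finite and nonzero,
\[
 T\geq\{1-o(1)\}\;\pi(h\leq\eta)\;\frac{\log^2(1/\eta)}{\sigma^2}.
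\]
Moreover, $\sigma^{-2}\geq mp/3$.
\end{theorem}

Consider samplers that spend a fixed fraction of their time at bandwidths below $\eta$. If (C2) holds and $T_0<\infty$, Theorems \ref{thm:ladder} and \ref{thm:lower} show that their optimal relaxation time has order $\log^2(1/\eta)$ as $\eta\to0$. In the setting of Corollary \ref{cor:lc}, the factor $mp$ is also sharp up to a universal constant.

\section{Concluding remarks}
In this article, we studied the Weierstrass refinement sampler with a sampled bandwidth. Under the scale invariant prior, one chi-square draw per round removes both the tuning parameter and the asymptotic bias, but the law of large numbers is lost. Truncating the prior gives an ergodic chain whose cost is polylogarithmic in the accuracy.

The results have some limits. Theorem \ref{thm:exact} gives no rate, and Algorithm \ref{alg:ladder} is the version intended for computation. The local draws \eqref{eq:t} are assumed exact, and the machines communicate once per round. Methods that evaluate gradients can have better dependence on $p$, and Theorem \ref{thm:lower} concerns only the family \eqref{eq:t}--\eqref{eq:theta}. We report no numerical experiments.

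Two questions remain. First, it would be useful to know whether Theorem \ref{thm:exact} survives when \eqref{eq:t} is replaced by a few Metropolis steps. Second, we do not know whether a different use of the same local draws can reach accuracy $\epsilon$ in $O(\log(1/\epsilon))$ rounds.

\section*{Appendix}
\subsection*{Proofs for preliminaries}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:kernel}}]
Put $\epsilon=\|\tilde f-f\|$. Since $T\geq1$, we may assume $\epsilon\leq1/20$. Let $y_i=\theta-t_i$. Because $\sum_it_i^2=m\bar t^2+S(y)$, at stationarity $\bar t$ is $N(0,1)$ and independent of $y$. Also $\theta=\bar t+\bar y$, so $E\cos\theta=e^{-1/2}E\cos\bar y$. On the other hand, $E\cos\theta\geq e^{-1/2}-2\epsilon$. Hence
\[
 E(\sin\theta-\sin\bar t)^2\leq2(1-E\cos\bar y)\leq4e^{1/2}\epsilon\leq7\epsilon .
\]
Moreover, $\var(\sin\theta)\geq(1-e^{-2})/2-\epsilon-4\epsilon^2\geq0.35$. The characterization \eqref{eq:gap} holds for every two-block Gibbs sampler, and gives $T\geq0.35/(7\epsilon)$.
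\end{proof}

For $y=(y_1,\ldots,y_m)$, write $\ff(\theta+y)=\prod_if_i(\theta+y_i)$. Below, $c$ denotes a finite constant whose value may change from line to line. It may depend on the $f_i$ and on the fixed test functions, but not on the state of the chain or on the parameters being sent to a limit.

\begin{lemma}\label{lem:basic}
For all $y$ and $h$,
\begin{gather*}
 \int\ff(\theta+y)d\theta\leq M^{m-1},\qquad \int|\ff(\theta+y)-F(\theta)|d\theta\leq M^m\sum_{i=1}^m|y_i|^\gamma,\\
 C_h\leq\min\{M^{m-1},(2\pi h^2)^{-D/2}\},\qquad \int|F_h-F|\leq ch^\gamma .
\end{gather*}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:basic}}]
For the first bound, bound all factors but one by $M$. For the second, replace the factors one at a time and use (C1). Since $F_h(\theta)=E\ff(\theta+hz)$ for $z\sim N(0,I_{mp})$, these give $C_h\leq M^{m-1}$ and the last bound. The other bound on $C_h$ follows by applying $W_hf_i\leq(2\pi h^2)^{-p/2}$ to $m-1$ factors.
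\end{proof}

\subsection*{Proofs of Theorems \ref{thm:exact} and \ref{thm:py}}
Write $\ell=\log(1/h)$ and $x=(\theta,\ell)$, so that $\Pi(dx)=F_h(\theta)d\theta\,d\ell$. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and inner products refer to $\Pi$. By Lemma \ref{lem:basic},
\begin{equation}\label{eq:Pi0}
 |\Pi-\Pi_0|\ \text{ is a finite measure, where }\ \Pi_0(dx)=F(\theta)1_{\{\ell>0\}}d\theta\,d\ell .
\end{equation}
Call $v:\R^p\to(0,\infty)$ {\em admissible} if it is Lipschitz, bounded and bounded away from zero. For such $v$ and $\lambda>0$, define
\[
 H_\lambda=I-P+\lambda^2v,\qquad a=\sqrt v/\sigma,\qquad w(x)=a(\theta)\ell_+,\qquad u_\lambda=e^{-\lambda w},
\]
where $\ell_+=\max(\ell,0)$. By \eqref{eq:Pi0}, for bounded $g=g(\theta)$ and $\lambda\downarrow0$,
\begin{equation}\label{eq:umass}
 \lambda\,\Pi(gu_\lambda)\to\sigma C\,f(g/\sqrt v).
\end{equation}
In particular, $\|u_\lambda\|_2^2\leq\|u_\lambda\|_1=O(\lambda^{-1})$. We need two lemmas. The first shows that $u_\lambda$ nearly solves $H_\lambda u=0$, and the second deduces the asymptotics of $H_\lambda^{-1}$.

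\begin{lemma}\label{lem:defect}
As $\lambda\downarrow0$, the functions $\Delta_\lambda=\lambda^{-1}H_\lambda u_\lambda$ converge in $L^1(\Pi)$ to a function $\Delta$ with $\Pi(\Delta)=\sigma Cf(\sqrt v)$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:defect}}]
Let $z\sim N(0,I_{mp})$, $z'\sim N(0,I_p)$ and $X\sim\chi^2_D$ be independent, and put
\[
 \xi=\tfrac12\log\{X/S(z)\},\qquad Y=\bar z+m^{-1/2}e^{-\xi}z',\qquad x'=(\theta+hY,\ \ell+\xi).
\]
Since $S(z)\sim\chi^2_D$, the variable $\xi$ is symmetric, has variance $2\sigma^2$, and satisfies $Ee^{r|\xi|}<\infty$ for $r<1$. Hence $E|Y|^{1/2}<\infty$. Substituting $t_i=\theta+hz_i$ in Algorithm \ref{alg:student} gives
\[
 Pu(x)=E\{u(x')\,\ff(\theta+hz)\}/F_h(\theta).
\]
Let $Qu(x)=Eu(x')$, which is the same operator with flat $f_i$. Note that
\begin{equation}\label{eq:lip}
 \lambda^{-1}|u_\lambda(x')-u_\lambda(x)|\leq|w(x')-w(x)|\leq c(|\xi|+\ell_+).
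\end{equation}
As $\ff$ is bounded, dominated convergence gives $\Delta_\lambda\to\Delta:=Pw-w$ pointwise. To obtain convergence in $L^1$, write
\[
 \Delta_\lambda=\lambda^{-1}(Q-P)u_\lambda+\lambda^{-1}(I-Q+\lambda^2v)u_\lambda ,
\]
and assume $\lambda\sup a\leq1/4$.

{\em The first term.} By \eqref{eq:lip}, its absolute value is at most $c\Gamma(x)$, where
\[
 \Gamma(x)=E\big\{(|\xi|+\ell_+)\,|\ff(\theta+hz)-F_h(\theta)|\big\}/F_h(\theta).
\]
For $\ell\geq0$, Lemma \ref{lem:basic} gives $\int\Gamma F_h\,d\theta\leq c(1+\ell)e^{-\gamma\ell}$. For $\ell<0$, note that the variable $\int\ff(\theta+hz)d\theta$ is at most $M^{m-1}$ and has mean $C_h$. The Cauchy--Schwarz inequality then gives $\int\Gamma F_h\,d\theta\leq c\,C_h^{1/2}\leq ce^{D\ell/2}$. Thus $\Gamma\in L^1(\Pi)$.

{\em The second term.} In $Qu_\lambda$, replace $\theta+hY$ by $\theta$. This changes the term by at most
\[
 cE\{\min(1,h|Y|)(\ell_++|\xi|)\}\leq c(1+\ell_+)\min(1,h^{1/4}),
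\]
by the Cauchy--Schwarz inequality and $\min(1,r)^2\leq r^{1/2}$. The bound is in $L^1(\Pi)$. What remains is
\[
 \lambda^{-1}\big\{(1+\lambda^2v)e^{-\lambda a\ell_+}-Ee^{-\lambda a(\ell+\xi)_+}\big\},
\]
with $a$ and $v$ evaluated at $\theta$. On $\{\ell<0\}$, which has finite $\Pi$-measure, this is bounded by $c$. On $\{\ell\geq0\}$, replacing $(\ell+\xi)_+$ by $\ell+\xi$ changes it by at most
\[
 cE\big(|\xi|e^{|\xi|/4};\ \xi<-\ell\big)\leq ce^{-\ell/2}.
\]
By symmetry of $\xi$, we have $Ee^{-\lambda a\xi}=1+\lambda^2a^2\sigma^2+O(\lambda^4)=1+\lambda^2v+O(\lambda^4)$, uniformly in $\theta$. The final remainder is therefore at most $c\lambda^3u_\lambda$ in absolute value, and has $L^1$ norm $O(\lambda^2)$.

We have bounded $|\Delta_\lambda|$ by a fixed integrable function plus $c\lambda^3u_\lambda$. It follows that $\Delta_\lambda\to\Delta$ in $L^1(\Pi)$. Since $\Pi$ is invariant and $u_\lambda$ is integrable, $\Pi(\Delta_\lambda)=\lambda\Pi(vu_\lambda)$. Now \eqref{eq:umass} gives the value of $\Pi(\Delta)$.
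\end{proof}

Let $s$ be the indicator of $[0,1]^{p+1}$, normalized so that $\nu=s\Pi$ is a probability measure.

\begin{lemma}\label{lem:res}
The chain is aperiodic and Harris recurrent. From every initial state, it regenerates with law $\nu$ at an almost surely finite time. For each admissible $v$, as $\lambda\downarrow0$,
\[
 \big\|\lambda\sigma Cf(\sqrt v)\,H_\lambda^{-1}s-u_\lambda\big\|_r=o(\lambda^{-1/r}),\qquad r=1,2 .
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:res}}]
The integral of $\Phi_h(t-\theta)$ over $(\theta,\ell)$ is a constant multiple of $S(t)^{-D/2}$. The transition density with respect to $\Pi$ is therefore a constant multiple of
\[
 \frac{1}{F_h(\theta)F_{h'}(\theta')}\int\Phi_h(t-\theta)\,\Phi_{h'}(t-\theta')\,S(t)^{D/2}\,\ff(t)\,dt .
\]
This is strictly positive, which gives aperiodicity. It is lower semicontinuous by Fatou's lemma, and hence bounded away from zero on compact sets. Thus $P(x,\cdot)\geq c_0s(x)\nu(\cdot)$ for some $c_0>0$. Following \cite{Num}, construct the chain so that from $x$, with probability $c_0s(x)$, the next state is a fresh draw from $\nu$. Let $\tau\geq1$ be the time of the first such draw, and set
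\[
 q_\lambda(x)=E_x\prod_{k=0}^{\tau-1}\{1+\lambda^2v(\theta_k)\}^{-1}\in[0,1],
\]
where the product is zero if $\tau=\infty$. Since $P_x(\tau=n)\leq c_0P^{n-1}s(x)$ and $\inf v>0$, we have $q_\lambda\in L^1(\Pi)$. Conditioning on the first step gives
\begin{equation}\label{eq:q}
 H_\lambda q_\lambda=d_\lambda s,\qquad d_\lambda=c_0\,\nu(1-q_\lambda).
\end{equation}
The operator $H_\lambda$ is self-adjoint, so pairing \eqref{eq:q} with $u_\lambda$ yields
\begin{equation}\label{eq:pair}
 d_\lambda\,\nu(u_\lambda)=\lambda\,\Pi(q_\lambda\Delta_\lambda).
\end{equation}
As $\nu(u_\lambda)\to1$, Lemma \ref{lem:defect} gives $d_\lambda=O(\lambda)$.

Now $q_\lambda(x)$ increases to $q_0(x)=P_x(\tau<\infty)$ as $\lambda\downarrow0$. Passing to the limit in \eqref{eq:q} gives $\nu(1-q_0)=0$ and $q_0=Pq_0$ everywhere. At a point where $q_0=1$, positivity of the transition density forces $q_0=1$ $\Pi$-almost everywhere. Then $q_0=Pq_0=1$ everywhere. So the chain regenerates infinitely often from every state, and is Harris recurrent. Returning to \eqref{eq:pair}, we obtain
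\begin{equation}\label{eq:d}
 d_\lambda/\lambda\to\Pi(\Delta)=\sigma Cf(\sqrt v).
\end{equation}

Next we compare $q_\lambda$ with $u_\lambda$. Since $I-P$ is nonnegative definite,
\[
 \lambda^2(\inf v)\|q_\lambda-u_\lambda\|_2^2\leq\langle q_\lambda-u_\lambda,H_\lambda(q_\lambda-u_\lambda)\rangle
 =\lambda\big\langle q_\lambda-u_\lambda,\ (d_\lambda/\lambda)s-\Delta_\lambda\big\rangle=o(\lambda).
\]
The last step holds because $q_\lambda-u_\lambda$ is bounded by one and tends to zero pointwise, while the other factor converges in $L^1$. Hence $\|q_\lambda-u_\lambda\|_2=o(\lambda^{-1/2})$.

For fixed $R>0$, the Cauchy--Schwarz inequality gives
\[
 \lambda\Pi\{(u_\lambda-q_\lambda)_+\}\leq\lambda\,\Pi(\ell\leq R/\lambda)^{1/2}\|q_\lambda-u_\lambda\|_2+\lambda\Pi(u_\lambda;\ \ell>R/\lambda)\leq o(1)+ce^{-R\inf a}.
\]
Letting $R\to\infty$ shows that the left side tends to zero. Integrating \eqref{eq:q} gives $\lambda\Pi(vq_\lambda)=d_\lambda/\lambda$, so $\lambda\Pi\{v(q_\lambda-u_\lambda)\}\to0$ by \eqref{eq:umass} and \eqref{eq:d}. Since $|q_\lambda-u_\lambda|=(q_\lambda-u_\lambda)+2(u_\lambda-q_\lambda)_+$, we conclude that $\|q_\lambda-u_\lambda\|_1=o(\lambda^{-1})$. The lemma follows from $H_\lambda^{-1}s=q_\lambda/d_\lambda$ and \eqref{eq:d}.
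\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:exact}}]
The invariant measure of a Harris recurrent chain is unique up to scaling, and $\Pi$ is infinite. So there is no stationary probability distribution. Orey's theorem \citep[Chapter 18]{MT} states that an aperiodic Harris recurrent chain, positive or null, satisfies $\|\nu_1P^n-\nu_2P^n\|\to0$ for any two initial laws. We may therefore start from $\nu$. By reversibility, the law at time $n$ is then $(P^ns)\Pi$.

For $g\in L^2(0,\infty)$, define
\[
 R_ng(\theta,\ell)=\frac{1}{C\sigma\sqrt n}\;g\Big(\frac{\ell}{\sigma\sqrt n}\Big)1_{\{\ell>0\}} .
\]
Since $C_h$ is bounded, $\|R_ng\|_2\leq cn^{-1/4}\|g\|_{L^2(0,\infty)}$. For $y,j>0$, put
\[
 g_j(y)=\frac{e^{-\sqrt j\,y}}{\sqrt j}=\frac2\pi\int_0^\infty\frac{\cos\omega y}{j+\omega^2}\,d\omega,\qquad
 g_*(y)=\frac{e^{-y^2/4}}{\sqrt\pi}=\frac2\pi\int_0^\infty e^{-\omega^2}\cos\omega y\,d\omega .
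\]
The function $g_*$ is the density of $\sqrt2\,|Z|$. Let $B_n=n(I-P)$, a self-adjoint operator with spectrum in $[0,n]$. Apply Lemma \ref{lem:res} with $v\equiv j$ and $\lambda=n^{-1/2}$, and recall that $\Pi(\ell\le0)<\infty$. This gives
\begin{equation}\label{eq:resj}
 \|(j+B_n)^{-1}s-R_ng_j\|_2=o(n^{-1/4})\qquad\text{for each } j>0 .
\end{equation}

Fix $\epsilon>0$. There is a finite linear combination such that
\begin{equation}\label{eq:SW}
 \Big|e^{-r}-\sum_j\frac{c_j}{j+r}\Big|\leq\frac{\epsilon}{1+r}\qquad\text{for all } r\geq0 .
\end{equation}
Indeed, by partial fractions, the closed span of the functions $1/(j+r)$, $j>1$, is a subalgebra of $C_0[0,\infty)$. By the Stone--Weierstrass theorem it is the whole space. Approximate $(1+r)e^{-r}$ from this span, divide by $1+r$, and use partial fractions again.

For $0\leq r\leq n$ we have $0\leq e^{-r}-(1-r/n)^n\leq r^2e^{-r}/n$. So for large $n$, \eqref{eq:SW} holds on $[0,n]$ with $(1-r/n)^n$ in place of $e^{-r}$ and $2\epsilon$ in place of $\epsilon$. The spectral theorem and \eqref{eq:resj} give
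\[
 \Big\|P^ns-\sum_jc_j(j+B_n)^{-1}s\Big\|_2\leq2\epsilon\,\|(1+B_n)^{-1}s\|_2\leq c\epsilon n^{-1/4}.
\]
By \eqref{eq:SW} and Plancherel's theorem, $\|g_*-\sum_jc_jg_j\|_{L^2(0,\infty)}\leq c\epsilon$. In both bounds $c$ is independent of $\epsilon$. Combining them with \eqref{eq:resj} and letting $\epsilon\to0$, we obtain
\[
 \|P^ns-R_ng_*\|_2=o(n^{-1/4}).
\]

For fixed $R$, the set $\{\ell\leq R\sqrt n\}$ has $\Pi$-measure $O(\sqrt n)$. The integral of $|P^ns-R_ng_*|$ over this set therefore tends to zero. By \eqref{eq:Pi0}, the measures $(R_ng_*)\Pi$ and $(R_ng_*)\Pi_0$ differ by $O(n^{-1/2})$ in total variation. The latter is the law of $(\Theta,\sigma\sqrt{2n}\,|Z|)$. Its mass outside the set tends to zero as $R\to\infty$, uniformly in $n$. Since $(P^ns)\Pi$ is also a probability measure, the theorem follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:py}}]
We first derive the classical Stieltjes transform of $\mu$. Let $v$ be measurable, bounded and bounded away from zero. Differentiating $Ee^{-\Xi(rv+y)}=e^{-f(\sqrt{rv+y})}$ at $y=0$ gives
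\begin{equation}\label{eq:stieltjes}
 E\frac1{\mu(v)}=\int_0^\infty E\{\Xi(1)e^{-r\Xi(v)}\}dr=\int_0^\infty\frac{f(v^{-1/2})}{2\sqrt r}\,e^{-\sqrt r\,f(v^{1/2})}dr=\frac{f(v^{-1/2})}{f(v^{1/2})}.
\end{equation}

The empirical measure of $\theta_\tau,\ldots,\theta_{\tau+n-1}$ differs from $\mu_n$ by at most $\tau/n$ in total variation. So we may again start from $\nu$. Let $v$ be admissible. The Neumann series for $H_\lambda^{-1}$ and reversibility give
\[
 \Pi(H_\lambda^{-1}s)=\sum_{N\geq1}E_\nu\prod_{k=0}^{N-1}\{1+\lambda^2v(\theta_k)\}^{-1}.
\]
By Lemma \ref{lem:res}, \eqref{eq:umass} and \eqref{eq:stieltjes}, $\lambda^2\Pi(H_\lambda^{-1}s)\to E\{1/\mu(v)\}$. Take $\lambda^2=1/n$ and replace $v$ by $v+y$, where $y>0$. Then
\[
 \int_0^\infty E_\nu\prod_{k<\lceil nr\rceil}\Big\{1+\frac{v(\theta_k)+y}{n}\Big\}^{-1}dr\ \to\ E\frac{1}{y+\mu(v)} .
\]
For fixed $r$, the product equals $\{1+O(1/n)\}\exp\{-yr-n^{-1}\sum_{k<\lceil nr\rceil}v(\theta_k)\}$, uniformly over paths. For large $n$ it is at most $e^{-yr/2}$, for all $r$. Put
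\[
 G_n(r)=E_\nu\exp\Big\{-\frac1n\sum_{k<\lceil nr\rceil}v(\theta_k)\Big\}.
\]
Dominated convergence gives
\[
 \int_0^\infty e^{-yr}G_n(r)\,dr\ \to\ \int_0^\infty e^{-yr}Ee^{-r\mu(v)}\,dr\qquad\text{for all } y>0 .
\]
Each $G_n$ is nonincreasing with values in $[0,1]$, and $r\mapsto Ee^{-r\mu(v)}$ is continuous. By Helly's selection theorem and uniqueness of Laplace transforms, $G_n(r)\to Ee^{-r\mu(v)}$ for every $r>0$. At $r=1$ this reads $Ee^{-\mu_n(v)}\to Ee^{-\mu(v)}$.

Positive multiples of $v$ are admissible, so $\mu_n(v)\to\mu(v)$ in law. Subtracting constants extends this to all bounded Lipschitz functions, and linearity gives joint convergence for finitely many of them. By Theorem \ref{thm:exact}, the mean measures $E\mu_n$ converge to $f$ in total variation, so the laws of the $\mu_n$ are tight. Hence $\mu_n\to\mu$ in law.

If $g$ is bounded and measurable and $g'$ is bounded and Lipschitz, then $\limsup_nE|\mu_n(g-g')|$ and $E|\mu(g-g')|$ are both at most $f(|g-g'|)$. This can be made arbitrarily small, so $\mu_n(g)\to\mu(g)$ in law. The moments converge by boundedness. Finally, suppose $f(g)=0$ and take $v=1+yg$ in \eqref{eq:stieltjes}. As $y\to0$, the right side is $1+\frac12y^2f(g^2)+O(y^3)$. Comparing coefficients gives $E\mu(g)=0$ and $E\mu(g)^2=\frac12f(g^2)$.
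\end{proof}

\subsection*{Proofs of Theorem \ref{thm:ladder} and Corollary \ref{cor:lc}}
The proof of Theorem \ref{thm:ladder} follows a path from each rung to the top of the ladder, as is usual for tempering \citep{MZ,WSH}. The main point is that (C2) also controls the overlap between neighboring rungs, uniformly in $\theta$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:ladder}}]
Let $g$ and $G$ be as in \eqref{eq:gap}. Put $g_j(\theta)=g(\theta,b_j)$ and
\[
 \mathcal E_j=\iint\{g_j(\theta)-G(t)\}^2\,\Phi_{b_j}(t-\theta)\,\ff(t)\,dt\,d\theta,\qquad \mathcal E=\sum_{j=0}^J\rho_j\mathcal E_j .
\]
With $\bar g=\tilde f_{b_0}(g_0)$, the definition of $T_0$ gives
\begin{equation}\label{eq:top}
 \int(g_0-\bar g)^2F_{b_0}\leq T_0\mathcal E_0\leq T_0\mathcal E .
\end{equation}

Fix $\theta$ and $j\geq1$, and abbreviate $\Phi=\Phi_{b_j}(t-\theta)$ and $\Phi'=\Phi_{b_{j-1}}(t-\theta)$. Since $b_{j-1}^{-2}=(1-\delta)b_j^{-2}$, a direct computation shows that
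\[
 \Phi^2/\Phi'=(1-\delta^2)^{-mp/2}\,\Phi_{b}(t-\theta),\qquad b^2=b_j^2/(1+\delta).
\]
By Bernoulli's inequality, $(1-\delta^2)^{mp/2}\geq3/4$. As $b<b_j$, condition (C2) gives $\int(\Phi^2/\Phi')\ff\,dt\leq\frac43AF_{b_j}(\theta)$. By the Cauchy--Schwarz inequality,
\[
 \int\frac{\Phi\Phi'}{\Phi+\Phi'}\,\ff\,dt\ \geq\ \frac{F_{b_j}(\theta)^2}{\int(\Phi+\Phi^2/\Phi')\,\ff\,dt}\ \geq\ \frac{F_{b_j}(\theta)}{3A}.
\]
We also have $\Phi(g_j-G)^2+\Phi'(g_{j-1}-G)^2\geq\frac{\Phi\Phi'}{\Phi+\Phi'}(g_j-g_{j-1})^2$. Integrating against $\ff(t)\,dt\,d\theta$ yields
\[
 \int(g_j-g_{j-1})^2F_{b_j}\leq3A(\mathcal E_j+\mathcal E_{j-1}).
\]
For $j\leq k$, (C2) gives $F_{b_k}\leq AF_{b_j}$. Since every $\rho_j\geq1/J$,
\[
 \int(g_k-g_0)^2F_{b_k}\leq JA\sum_{j=1}^k\int(g_j-g_{j-1})^2F_{b_j}\leq6A^2J\sum_{j=0}^J\mathcal E_j\leq6A^2J^2\mathcal E .
\]
Together with \eqref{eq:top}, this gives $\int(g_k-\bar g)^2F_{b_k}\leq(2AT_0+12A^2J^2)\mathcal E$ for every $k$. Multiply by $\rho_k$, sum using $\sum_k\rho_k\leq3$, and divide by the total mass of $\Pi$. The bound on $T$ follows from \eqref{eq:gap}.

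By (C2), the total mass of $\Pi$ is at most $3AC_{b_0}$. Letting $h\to0$ in $C_h\leq AC_{b_J}$ gives $C_{b_J}\geq C/A$. These two facts give the bound on $\pi(h=b_J)$.
\end{proof}

For the corollary we use a published result. The proximal sampler with step $r$ for a law $\pi_0$ is the Gibbs sampler for the pair $(X,X+\sqrt r\,Z)$, where $X\sim\pi_0$ and $Z$ is an independent standard normal vector. Suppose that $\pi_0$ is $\alpha_0$-strongly log-concave. By \citet[Theorems 3 and 4]{CCSW}, $k$ steps of the $X$-chain multiply its $\chi^2$ divergence from $\pi_0$ by at most $(1+\alpha_0r)^{-2k}$. They multiply its R\'enyi divergence $\log(1+\chi^2)$ by at most $(1+\alpha_0r)^{-k}$.

\begin{proof}[\textbf{Proof of Corollary \ref{cor:lc}}]
Log-concave densities are bounded and of bounded variation, so (C1) holds. By \eqref{eq:A}, (C2) holds with $A=e^{1/8}$.

{\em Bias.} Let $h\leq b_0$ and $U=\sum_i\{V_i-V_i(\theta^*)\}$. Jensen's inequality gives $F_h\geq Fe^{-h^2/(8b_0^2)}$. Convexity gives $W_hf_i\leq f_ie^{h^2|\nabla V_i|^2/2}$. Convexity and smoothness together give
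\[
 |\nabla V_i(\theta)-\nabla V_i(\theta^*)|^2\leq2\beta\{V_i(\theta)-V_i(\theta^*)-\nabla V_i(\theta^*)^T(\theta-\theta^*)\}.
\]
As $\sum_i\nabla V_i(\theta^*)=0$, it follows that $\sum_i|\nabla V_i|^2\leq2\zeta^2+4\beta U$. For $0\leq r<1$, convexity gives $U(\theta^*+(1-r)y)\leq(1-r)U(\theta^*+y)$, and therefore $f(e^{rU})\leq(1-r)^{-p}$. Since $2\beta h^2\leq\frac12$,
\[
 C_h/C\leq e^{h^2\zeta^2}(1-2\beta h^2)^{-p}\leq e^{h^2(\zeta^2+4p\beta)}\leq e^{h^2/b_0^2}.
\]
Consequently,
\begin{equation}\label{eq:ratio}
 \tilde f_h\geq e^{-9h^2/(8b_0^2)}f .
\end{equation}
This implies $\|\tilde f_{b_J}-f\|\leq9\eta^2/(8b_0^2)\leq\epsilon/2$. Theorem \ref{thm:ladder} gives $\pi(h=b_J)\geq(3e^{5/4})^{-1}\geq1/11$.

{\em The top rung.} At the fixed bandwidth $b_0$, we have $\theta\mid t\sim N(\bar t,m^{-1}b_0^2I_p)$. So the pair $(\bar t,\theta)$ evolves as the proximal sampler with step $b_0^2/m$ for the stationary law of $\bar t$. The stationary law of $t$ has potential $\sum_iV_i(t_i)+S(t)/(2b_0^2)$. Its second derivative in a direction $y$ is at least
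\[
 \sum_{i=1}^m\big(\alpha_i|y_i|^2+b_0^{-2}|y_i-\bar y|^2\big)\geq\sum_{i=1}^m\frac{\alpha_i}{1+\alpha_ib_0^2}\,|\bar y|^2\geq\frac\alpha2|\bar y|^2 .
\]
Marginals of log-concave functions are log-concave, so the law of $\bar t$ is $(\alpha/2)$-strongly log-concave. The two marginal chains of a two-block Gibbs sampler have the same spectral gap. The $\chi^2$ bound quoted above therefore gives
\[
 T_0\leq T_*:=1+\frac{2m}{\alpha b_0^2}=1+8m(p\kappa+\zeta^2/\alpha).
\]
Theorem \ref{thm:ladder} now gives the stated bound on $T$.

{\em Number of rounds.} The Hessian bounds imply $\hat f\leq\kappa^{p/2}f$. By \eqref{eq:ratio}, the R\'enyi divergence of $\hat f$ from $\tilde f_{b_0}$ is at most $\frac98+\frac p2\log\kappa$. A half step of the Gibbs sampler does not increase this divergence. Hence it is at most one after $N_1=O(T_*\log(2p\kappa))$ rounds.

Since $\pi(h=b_0)\geq1/(3A)$, the law of $(\theta,h)$ at that time has $\chi^2$ divergence at most $3Ae$ from $\pi$. After $N_2=O(T\log(1/\epsilon))$ further rounds, it is within $\epsilon/44$ of $\pi$ in total variation. The event $h=b_J$ then has probability at least $1/13$. Given this event, the law of $\theta$ is within $2(\epsilon/44)/\pi(h=b_J)\leq\epsilon/2$ of $\tilde f_{b_J}$, and so within $\epsilon$ of $f$. The repetitions are independent, so the expected number of rounds is at most $13(N_1+N_2)$.
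\end{proof}

\subsection*{Proof of Theorem \ref{thm:lower}}
\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Let $L=\log(1/\eta)$ be large and $\ell=\log(1/h)$. Let $\Lambda$ be the continuous function that is $0$ on $(-\infty,2\sqrt L]$, $1$ on $[L,\infty)$ and linear in between. Fix a bounded Lipschitz function $\varphi$ with $f(\varphi)=0$ and $f(\varphi^2)=1$. In \eqref{eq:gap}, take
\[
 g(\theta,h)=\varphi(\theta)\Lambda(\ell),\qquad G(t)=\varphi(\bar t)\Lambda(\hat\ell),\qquad \hat\ell=\tfrac12E\log\chi^2_D-\tfrac12\log S(t).
\]
Let $E_h$ denote stationary expectation given $h$, which does not depend on $\rho$. We claim that
\begin{equation}\label{eq:unif}
 \sup_{h>0}E_h(g-G)^2\leq\{1+o(1)\}\,\sigma^2/L^2 .
\end{equation}
Put $z_i=(t_i-\theta)/h$. Under $E_h$, the pair $(\theta,z)$ has density $\Phi_1(z)\ff(\theta+hz)/C_h$, and $\ell-\hat\ell=\frac12\log S(z)-\frac12E\log\chi^2_D$. By Lemma \ref{lem:basic}, the density of $z$ is at most $c\,\Phi_1(z)$ for all small $h$, and
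\[
 E_h\{\varphi(\theta)^2(\ell-\hat\ell)^2\}\to\sigma^2\qquad\text{as } h\to0 .
\]

{\em Case 1:} $\ell\geq\sqrt L$. Here
\[
 |g-G|\leq\frac{|\varphi(\theta)|\,|\ell-\hat\ell|}{L-2\sqrt L}+ch|\bar z| .
\]
Uniformly in this range, the first term has root mean square $\{1+o(1)\}\sigma/L$ and the second has root mean square $O(e^{-\sqrt L})$.

{\em Case 2:} $\ell<\sqrt L$. Here $g=0$, and $G=0$ unless $\hat\ell>2\sqrt L$. Under $E_h$, the density of $t$ is proportional to $e^{-S(t)/(2h^2)}\ff(t)$, so $S(t)$ is stochastically increasing in $h$. The probability that $\hat\ell>2\sqrt L$ is therefore at most its value at $\ell=\sqrt L$. That value is at most $c\,P(\chi^2_D\leq ce^{-2\sqrt L})=O(e^{-\sqrt L})$. Since $G$ is bounded, \eqref{eq:unif} follows.

On the other hand, $\tilde f_h\to f$ in total variation as $h\to0$, so
\[
 \var_\pi(g)\geq E\var(g\mid h)\geq\pi(h\leq\eta)\inf_{h\leq\eta}\var_{\tilde f_h}(\varphi)=\{1-o(1)\}\,\pi(h\leq\eta).
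\]
None of the error terms depends on $\rho$. Substituting into \eqref{eq:gap} proves the lower bound. Finally, $\psi'(r)\leq r^{-1}+r^{-2}$ gives $\sigma^2\leq3/(2D)$, and $D\geq mp/2$. Hence $\sigma^{-2}\geq mp/3$.
\end{proof}

\end{document}
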